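\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Pl}{\mathrm{Pl}}
\newcommand{\Poss}{\mathrm{Poss}}
\newcommand{\PL}{\mathit{PL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\der}{\vdash_{\mathbf{P}}}
\newcommand{\nder}{\nvdash_{\mathbf{P}}}
\newcommand{\restate}[2]{\medskip\noindent\textbf{#1.} \emph{#2}}

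\title{Plausibility Measures and Strong Completeness\\ for Default Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Friedman and Halpern showed that the KLM properties are complete for finite
knowledge bases, with respect to a class of qualitative plausibility
structures, exactly when the class is \emph{rich}. We remove both
restrictions. For every infinite cardinal $\lambda$ and every class of
plausibility structures, qualitative or not, we give a necessary and
sufficient condition for completeness on knowledge bases with fewer than
$\lambda$ defaults. For propositional defaults, interpreted in all possible
ways over a class of spaces, there is a combinatorial criterion. Completeness
for $k$ defaults requires exactly that some space have $k+1$ disjoint events,
each more plausible than the union of its predecessors. If the events form
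$\sigma$-algebras, completeness for countable knowledge bases requires exactly
such a family ordered like the rationals. For preference orderings, this
happens if and only if some ordering contains one of three specific countable
orders. Finally, given enough primitive propositions, we separate semantics
that agree on finite knowledge bases. Completeness first fails at size
$\aleph_0$ for $\kappa$-rankings and at size $\aleph_1$ for possibility
measures. For $\epsilon$-semantics it holds at size $\aleph_1$ and fails above
the continuum, and whether it holds at size $\aleph_2$ is independent of ZFC.
\end{abstract}

\noindent\textbf{Keywords:} default reasoning, plausibility measures, strong
completeness, preference orderings, $\epsilon$-semantics, possibility
measures, $\kappa$-rankings.

\section{Introduction}

An agent's defaults need not be finite in number. A single schema, such as
``if the machine works at time $t$, it typically works at time $t+1$'', has
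infinitely many instances. It is thus natural to ask how much of what we know
about default entailment survives when knowledge bases are infinite.

For finite knowledge bases there is a striking consensus. Preferential
structures \cite{KLM}, $\epsilon$-semantics \cite{Adams,GMP}, possibility
measures \cite{DP}, and $\kappa$-rankings \cite{GP} all sanction the same
inferences: those of system {\bf P}, whose rules are known as the KLM
properties. Friedman and Halpern \cite{FH} explained the consensus by viewing
each semantics as a class of \emph{plausibility structures}. They showed that
{\bf P} is sound for a class exactly when its members are \emph{qualitative}.
Their main theorem says that {\bf P} is complete for such a class, on finite
knowledge bases, exactly when the class is \emph{rich}, that is, when it can
rank any finite list of consistent, mutually exclusive formulas in the order
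given. They remark that a stronger form of richness would handle infinite
knowledge bases, but do not state one. Strong completeness is known for
preferential and ranked structures \cite{KLM,LM}, and has been studied for
particular semantics of conditional logic \cite{SP,DM}. We know of no general
criterion in the literature.

We give such a criterion here. For each infinite cardinal $\lambda$ we define
\emph{$\lambda$-richness}, and show that it is necessary and sufficient for
completeness on knowledge bases with fewer than $\lambda$ defaults
(Theorem~\ref{thm:main}). The structures need not be qualitative; for a class
where {\bf P} is unsound, completeness still says that the class sanctions
nothing beyond KLM. The theorem of Friedman and Halpern is the case where
$\lambda=\aleph_0$ and the class is qualitative.

We then work out what completeness demands when the base language is
propositional. Most semantics are given by a class of plausibility
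\emph{spaces}, over which the propositions may be interpreted freely. Such a
class is complete for $k$ defaults exactly when one of its spaces has what we
call a \emph{ladder} with $k+1$ rungs. If its events form $\sigma$-algebras,
it is complete for all countable knowledge bases exactly when one of its
spaces has a ladder ordered like the rationals (Theorem~\ref{thm:ladder}). For
preference orderings we determine when this happens: the ordering must contain
the rationals, the infinite binary tree, or a third order $\Omega$
(Theorem~\ref{thm:orders}). In particular, the binary tree alone is complete
for countable knowledge bases, although each of its chains has type at most
$\omega$.

Finally, we show that the consensus ends with finite knowledge bases. Given
enough primitive propositions, the least size of a knowledge base that entails
something beyond KLM is as follows (Theorem~\ref{thm:thresholds}). Here $\cc$
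is the size of the continuum and $\pp$ is the pseudo-intersection number.
\begin{center}
\begin{tabular}{ll}
$\kappa$-rankings & $\aleph_0$\\
possibility measures & $\aleph_1$\\
$\epsilon$-semantics & at least $\max(\aleph_2,\pp)$ and at most $\cc^+$\\
preferential structures & there is none
\end{tabular}
\end{center}
The last row is due to Kraus, Lehmann, and Magidor \cite{KLM}, and the first
follows from an example of Lehmann and Magidor \cite{LM}. The third implies
that the usual axioms of set theory do not decide whether {\bf P} is complete
for $\epsilon$-semantics on knowledge bases of size $\aleph_2$.

We begin in Section~\ref{sec:review} by reviewing plausibility measures and
defaults. Section~\ref{sec:rich} gives the general criterion,
Section~\ref{sec:spaces} treats classes of spaces, and
Section~\ref{sec:orders} treats preference orderings. In
Section~\ref{sec:standard} we compare the standard semantics.
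Section~\ref{sec:conc} concludes. The longer proofs are in the appendix.

\section{Plausibility Measures and Defaults: A Review}\label{sec:review}

A \emph{plausibility space} $(W,\cF,\Pl)$ consists of a set $W$ of worlds, an
algebra $\cF$ of subsets of $W$, called \emph{events}, and a map $\Pl$ from
$\cF$ to a partially ordered set. That set has least element
$\bot=\Pl(\emptyset)$ and greatest element $\top=\Pl(W)$, and we require
\begin{itemize}
\item[\bf A1.] $A\subseteq B$ implies $\Pl(A)\le\Pl(B)$.
\end{itemize}
The space is \emph{qualitative} if it also satisfies
\begin{itemize}
\item[\bf A2.] for pairwise disjoint $A,B,C$, the inequalities
$\Pl(A\cup B)>\Pl(C)$ and $\Pl(A\cup C)>\Pl(B)$ imply $\Pl(A)>\Pl(B\cup C)$;
\item[\bf A3.] $\Pl(A)=\Pl(B)=\bot$ implies $\Pl(A\cup B)=\bot$.
\end{itemize}

Fix a base language $\cL$ with the classical connectives and a consistent
consequence relation. We identify equivalent formulas, so that $\cL$ is a
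Boolean algebra. A \emph{sublanguage} is a subalgebra of $\cL$, and a
\emph{truth assignment} is a homomorphism from $\cL$ to the two truth values.
A \emph{plausibility structure} $\PL=(W,\cF,\Pl,\pi)$ attaches a truth
assignment $\pi(w)$ to each world, in such a way that the set $\sem{\phi}$ of
worlds satisfying $\phi$ is always an event. We abbreviate $\Pl(\sem{\phi})$
to $\Pl(\phi)$. The structure satisfies the \emph{default} $\phi\to\psi$ if
\[
\Pl(\phi)=\bot\qquad\text{or}\qquad
\Pl(\phi\land\psi)>\Pl(\phi\land\neg\psi).
\]
In particular, it satisfies $\phi\to\false$ exactly when $\Pl(\phi)=\bot$.

A \emph{knowledge base} $\Delta$ is any set of defaults. A
\emph{countermodel} to $(\Delta,d)$ is a structure that satisfies every
default in $\Delta$ but not the default $d$. For a class $\cS$ of structures,
$\Delta\models_\cS d$ means that $\cS$ contains no countermodel. We write
$\Delta\der d$ if $d$ can be derived from $\Delta$ in system {\bf P}. Apart
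from the replacement of equivalents, this system has the axiom $\phi\to\phi$,
a rule allowing a consequent to be logically weakened, and the rules
\[
\frac{\phi\to\psi\quad\phi\to\xi}{\phi\to\psi\land\xi}\qquad
\frac{\phi\to\xi\quad\psi\to\xi}{\phi\lor\psi\to\xi}\qquad
\frac{\phi\to\psi\quad\phi\to\xi}{\phi\land\psi\to\xi}.
\]

We shall be concerned with four standard semantics.
\begin{itemize}
\item A \emph{possibility measure} takes values in $[0,1]$, with
$\Poss(W)=1$ and $\Poss(A)=\sup_{w\in A}\Poss(\{w\})$.
\item A \emph{$\kappa$-ranking} takes values in $\mathbb{N}\cup\{\infty\}$,
with $\kappa(W)=0$ and $\kappa(A)=\min_{w\in A}\kappa(\{w\})$. Smaller values
are more plausible.
\item A \emph{preference ordering} is a strict partial order $<$ on $W$. To
match the direction of plausibility, we read $v<w$ as ``$w$ is preferred to
$v$'', reversing the usual convention. A \emph{preferential structure}
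$(W,<,\pi)$ satisfies $\phi\to\psi$ if every $\phi$-world is at or below some
$(\phi\land\psi)$-world that is below no $(\phi\land\neg\psi)$-world. As in
\cite{FH}, smoothness is not assumed.
\item In \emph{$\epsilon$-semantics} one is given a sequence $(\Pr_n)$ of
probability measures on $W$, called a \emph{PPD}. The default $\phi\to\psi$
holds if $\lim_n\Pr_n(\psi\mid\phi)=1$, where the conditional probability
counts as $1$ if $\Pr_n(\phi)=0$.
\end{itemize}
The first two are plausibility measures as they stand. Each preference
ordering and each PPD gives rise to a plausibility measure on the same worlds
that satisfies the same defaults under every $\pi$ \cite[Theorem~4.2]{FH}. We
obtain classes $\cS^{\Poss}$, $\cS^\kappa$, $\cS^p$, and $\cS^\epsilon$ of
plausibility structures. All are qualitative, so {\bf P} is sound for them
\cite[Theorems~5.4 and~5.5]{FH}.

A preferential structure is \emph{linear} if its ordering is. If such a
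structure has a greatest $\phi$-world, then it satisfies $\phi\to\psi$ exactly
when that world satisfies $\psi$. We rely on the following result.

\begin{lemma}[{\cite[Lemma~8]{LM}}]\label{lem:finite}
If $\Delta$ is finite and $\Delta\nder d$, then $(\Delta,d)$ has a finite
linear countermodel.\footnote{Lehmann and Magidor treat propositional
languages, and the general case reduces to theirs. The formulas of $\Delta$
and $d$ generate a finite algebra $\cB$. There are homomorphisms $e$ from
$\cB$ to a propositional language and $r$ in the other direction such that
$r\circ e$ is the identity. Since $r$ maps derivations to derivations,
$e(\Delta)\nder e(d)$. Compose the truth assignments of a countermodel with
$e$, and extend them to $\cL$.}
\end{lemma}

\begin{definition}
A class $\cS$ is \emph{$\lambda$-complete}, for a cardinal $\lambda$, if
$\Delta\models_\cS d$ implies $\Delta\der d$ whenever $|\Delta|<\lambda$. It
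is \emph{strongly complete} if it is $\lambda$-complete for all $\lambda$.
\end{definition}

Thus $\aleph_0$-completeness concerns finite knowledge bases, and
$\aleph_1$-completeness countable ones. Friedman and Halpern call $\cS$
\emph{rich} if, for all mutually exclusive $\phi_1,\dots,\phi_n$ (where $n>1$
and $\phi_1,\dots,\phi_{n-1}$ are understood to be consistent), some structure
in $\cS$ has
\begin{equation}\label{eq:rich}
\Pl(\phi_1)>\dots>\Pl(\phi_n)=\bot .
\end{equation}

\begin{theorem}[{\cite[Theorem~5.8]{FH}}]\label{thm:FH}
A class of qualitative plausibility structures is $\aleph_0$-complete if and
only if it is rich.
\end{theorem}

\section{Completeness in Classes of Plausibility Structures}\label{sec:rich}

One might try to extend Theorem~\ref{thm:FH} by allowing infinite families of
formulas in (\ref{eq:rich}). As Example~\ref{ex:naive} will illustrate,
comparing disjoint events one pair at a time is too weak. We need to rank a
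whole sublanguage at once.

\begin{definition}
A \emph{line} on a sublanguage $\cB$ is a linearly ordered set $V$ of truth
assignments such that
\begin{itemize}
\item[\bf L1.] if $\phi\in\cB$ is true at some element of $V$, then there is a
greatest such element, denoted $\rho(\phi)$;
\item[\bf L2.] every element of $V$ is $\rho(\phi)$ for some $\phi\in\cB$;
\item[\bf L3.] $V$ has a least element.
\end{itemize}
If $\phi$ is true nowhere in $V$, we put $\rho(\phi)=-\infty$, a value below
all of $V$.
\end{definition}

We regard a line as a linear preferential structure whose worlds are its truth
assignments.

\begin{definition}
A plausibility structure \emph{realizes} a line on $\cB$ if, for all
$\phi,\psi\in\cB$,
\begin{itemize}
\item[\bf R1.] $\Pl(\phi)=\bot$ if and only if $\rho(\phi)=-\infty$;
\item[\bf R2.] if $\phi$ and $\psi$ are mutually exclusive and
$\rho(\phi)>\rho(\psi)$, then $\Pl(\phi)>\Pl(\psi)$.
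\end{itemize}
A class $\cS$ is \emph{$\lambda$-rich} if every line on a sublanguage of size
less than $\lambda$ is realized by some member of $\cS$.
\end{definition}

Lines matter for two reasons. First, they supply all the countermodels that
are ever needed.

\begin{lemma}\label{lem:line}
Suppose that $\Delta\nder\phi\to\psi$, and that the sublanguage $\cB$ contains
$\phi$, $\psi$, and the formulas of $\Delta$. Then some line on $\cB$, with
least element $\rho(\phi)$, is a countermodel to $(\Delta,\phi\to\psi)$.
\end{lemma}
\begin{proof} Given in Appendix~\ref{app:rich}. \end{proof}

This is a linear counterpart of the completeness of ranked models \cite{LM}.
Second, no line can be spared. By L2 and L3 a line has a least plausible
formula $\eta$ among those that it does not rule out. A structure that
satisfies the defaults of the line, and does not rule out $\eta$, turns out to
realize the whole line. These two facts give our main result.

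\begin{theorem}\label{thm:main}
Let $\lambda$ be an infinite cardinal. A class of plausibility structures,
qualitative or not, is $\lambda$-complete if and only if it is $\lambda$-rich.
It is strongly complete if and only if it realizes every line on $\cL$.
\end{theorem}
\begin{proof} Given in Appendix~\ref{app:rich}. \end{proof}

So if we identify structures that satisfy the same defaults, there is a
\emph{least} strongly complete class, namely the class of lines on $\cL$.

To recover Theorem~\ref{thm:FH}, take $\lambda=\aleph_0$. A line on a finite
sublanguage amounts to a list $\phi_1,\dots,\phi_{n-1}$ of distinct atoms,
most plausible first. Let $\phi_n$ be the negation of their disjunction. By
A1, a structure realizes the line exactly when
\begin{equation}\label{eq:cumulative}
\Pl(\phi_n)=\bot\quad\text{and}\quad
\Pl(\phi_i)>\Pl(\phi_{i+1}\lor\dots\lor\phi_n)\ \text{ for all } i<n.
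\end{equation}
Given A1 and A2, an event that is more plausible than each of two others, all
three being disjoint, is more plausible than their union. Hence
(\ref{eq:rich}) implies (\ref{eq:cumulative}) in qualitative structures, and a
rich qualitative class is $\aleph_0$-rich. Conversely, an $\aleph_0$-rich
class is rich: apply the definition to the sublanguage generated by the
formulas in (\ref{eq:rich}).

\section{Completeness in Classes of Plausibility Spaces}\label{sec:spaces}

\emph{From now on, $\cL$ is the propositional language over an infinite set
$\Phi$ of primitive propositions.} Each standard semantics restricts the
plausibility space and leaves $\pi$ free. We therefore call a class $\cK$ of
spaces $\lambda$-complete if the class of all structures based on members of
$\cK$ is. For finite and countable knowledge bases, we can now eliminate all
mention of formulas from the criterion.

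\begin{definition}
Let $J$ be a linear order. A \emph{$J$-ladder} in a plausibility space is a
family $(A_j)_{j\in J}$ of pairwise disjoint events, its \emph{rungs}, such
that for every $j\in J$ the set $\bigcup_{i<j}A_i$ is an event and
\[
\Pl(A_j)>\Pl\Bigl(\,\bigcup_{i<j}A_i\Bigr).
\]
\end{definition}

For probability measures, finite ladders correspond to the big-stepped
probabilities studied by Benferhat, Dubois, and Prade \cite{BDP}.

\begin{theorem}\label{thm:ladder}
Let $\cK$ be a class of plausibility spaces, qualitative or not.
\begin{itemize}
\item[(a)] For finite $k\ge0$, $\cK$ is complete for knowledge bases with at
most $k$ defaults if and only if some space in $\cK$ has a ladder with $k+1$
rungs.
\item[(b)] Suppose that the events of each space in $\cK$ form a
$\sigma$-algebra. Then $\cK$ is $\aleph_1$-complete if and only if some space
in $\cK$ has a $\Q$-ladder. This holds if and only if $\cK$ provides a
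countermodel to one fixed pair $(\Delta_\Q,d_\Q)$, where $\Delta_\Q$ is
countable and the pair does not depend on $\cK$.
\end{itemize}
\end{theorem}
\begin{proof} Given in Appendix~\ref{app:spaces}. \end{proof}

Part (a) sharpens Theorem~\ref{thm:FH} for these classes even in the finite
case, since it says exactly how many defaults are needed to expose
incompleteness. Part (b) shows that a class that is complete for countable
knowledge bases has a single member that is complete for them by itself.

\begin{example}\label{ex:naive}
The unions in the definition of a ladder are essential in two ways.

Let $W=\{1,2,\dots\}$, with $\Pl(\emptyset)=0$, $\Pl(\{m\})=m$, and
$\Pl(A)=\infty$ for all other $A\subseteq W$. The structures on this space
form a rich class: to obtain (\ref{eq:rich}), let world $n-i$ satisfy $\phi_i$
for $1<i<n$, and let all other worlds satisfy $\phi_1$. But no ladder has
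three rungs, so completeness fails for two defaults. Thus
Theorem~\ref{thm:FH} is false without the word ``qualitative''.

Now let $W=\Q$, with $\Pl(\emptyset)=-\infty$, $\Pl(A)=\max A$ for finite
nonempty $A$, and $\Pl(A)=+\infty$ for infinite $A$. This space is
qualitative, because $\Pl(A\cup B)=\max(\Pl(A),\Pl(B))$. It has ladders of
every finite length, and the plausibilities of its singletons are ordered like
$\Q$. But no rung of a ladder can have infinitely many predecessors. So the
space is $\aleph_0$-complete and not $\aleph_1$-complete.
\end{example}

\section{Preference Orderings}\label{sec:orders}

Regard a preference ordering as a plausibility space in which every set is an
event. If $A=\sem{p}$ and $B=\sem{q}$ are disjoint, then $\Pl(A)>\Pl(B)$
exactly when $p\lor q\to p$ holds and $p\lor q\to\false$ fails. In terms of
the ordering, for disjoint $A$ and $B$,
\begin{equation}\label{eq:dom}
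\parbox{0.82\textwidth}{$\Pl(A)>\Pl(B)$ if and only if $A\neq\emptyset$ and
every element of $B$ is below some element of $A$ that is below no element of
$B$.}
\end{equation}
It follows that there is a ladder with $k+1$ rungs exactly when there is a
chain of $k+1$ worlds. One might guess that a $\Q$-ladder likewise requires a
dense chain of worlds. In fact this is only one of three possibilities.
\begin{itemize}
\item $\Q$ is the set of rationals with their usual order.
\item $T$ is the set of finite binary strings, where $\sigma<\tau$ if $\tau$
properly extends $\sigma$.
\item Fix an enumeration $q_0,q_1,\dots$ of $\Q\cap(0,1)$ without repetitions.
$\Omega$ is the order on $\mathbb{N}$ in which $m$ is below $n$ if both $m<n$
and $q_m<q_n$.
\end{itemize}
We say that one order \emph{contains} another if it has an induced suborder
isomorphic to it, so that incomparability is preserved as well.

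\begin{theorem}\label{thm:orders}
A class of preference orderings is $\aleph_1$-complete if and only if one of
its members contains $\Q$, $T$, or $\Omega$. None of these three orders
contains either of the others.
\end{theorem}
\begin{proof} Given in Appendix~\ref{app:orders}. \end{proof}

Both $T$ and $\Omega$ have a comparable pair of elements with a third element
incomparable to both, so a modular (that is, ranked) ordering contains
neither. For modular orderings the guess above is therefore correct.

These three orders have a history in order theory. The order $\Omega$ is a
version of the poset $\Omega(\eta)$ of Pouzet and Zaguia \cite{PZ}, who showed
that a poset has a dense chain of ideals exactly when it contains $\Q$ or
$\Omega(\eta)$. The directed case of our proof is essentially an instance of
their theorem, although we argue it directly. The three orders also occur
together in the study of scattered algebraic lattices \cite{Mislove,PSZ}. What
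is new here is that they govern ladders, and through them the completeness of
the KLM properties.

\section{Separating the Standard Semantics}\label{sec:standard}

For a class $\cS$ that is not strongly complete, let $t(\cS)$ be the least
size of a knowledge base $\Delta$ such that $\Delta\models_\cS d$ and
$\Delta\nder d$ for some $d$. The class $\cS^p$ is strongly complete
\cite{KLM}; this also follows from Lemma~\ref{lem:line}. We now show that the
other three classes are not, and that they fail at different sizes.

Write $\cc=2^{\aleph_0}$. Call a family of subsets of a countably infinite set
\emph{centered} if its finite intersections are infinite. A
\emph{pseudo-intersection} of the family is an infinite set that is included
in each member up to finitely many elements. The cardinal $\pp$ is the least
size of a centered family with no pseudo-intersection. We have
$\aleph_1\le\pp\le\cc$, and Martin's axiom implies $\pp=\cc$ \cite{Blass}.

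\begin{theorem}\label{thm:thresholds}
If $|\Phi|\ge\cc^+$, then
\[
t(\cS^\kappa)=\aleph_0,\qquad t(\cS^{\Poss})=\aleph_1,\qquad
\max(\aleph_2,\pp)\le t(\cS^\epsilon)\le\cc^+ .
\]
\end{theorem}
\begin{proof} Given in Appendix~\ref{app:standard}. \end{proof}

The assumption on $\Phi$ is used only for the upper bounds, which need
$\aleph_0$, $\aleph_1$, and $\cc^+$ propositions respectively.

\begin{corollary}
Let $|\Phi|\ge\cc^+$. If ZFC is consistent, then it neither proves nor refutes
that {\bf P} is complete for $\epsilon$-semantics on knowledge bases of size
$\aleph_2$.
\end{corollary}
\begin{proof}
The continuum hypothesis gives $t(\cS^\epsilon)=\aleph_2$. Martin's axiom with
$\cc=\aleph_3$ gives $t(\cS^\epsilon)\ge\aleph_3$. Both hypotheses are
consistent relative to ZFC.
\end{proof}

Corollary~5.9 of \cite{FH} asserts completeness for these classes with no
restriction on $\Delta$. By Theorem~\ref{thm:thresholds}, a restriction is
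needed. For $\kappa$-rankings this can already be seen from
\cite[Lemma~1]{LM}, and our upper bounds adapt that example.

For $\epsilon$-semantics, completeness on countable knowledge bases follows
from the representation theorem \cite[Theorem~6.3]{FH}. Friedman and Halpern
observe that this representation does not extend to uncountable languages,
since a PPD cannot give weight to uncountably many disjoint events. It is
perhaps unexpected that completeness goes further. The reason is that the
default $\phi\land\psi\to\false$ does not make $\phi$ and $\psi$ disjoint; it
only makes $\Pr_n(\phi\land\psi)$ vanish for large $n$. Our proof for size
$\aleph_1$ follows the pattern of Parovi\v{c}enko's embedding theorem for
Boolean algebras \cite{Parovicenko} and of its relatives for reduced powers
\cite{KS}. It uses one fixed PPD on a countable set of worlds. That space is
$\aleph_2$-complete and has no uncountable ladder, so the criterion of
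Theorem~\ref{thm:ladder} does not carry over to uncountable knowledge bases.

\section{Conclusions}\label{sec:conc}

We have characterized completeness of the KLM properties for arbitrary classes
of plausibility structures and arbitrary infinite bounds on the size of the
knowledge base. For propositional knowledge bases that are finite or
countable, we have turned the criterion into a combinatorial one for classes
of spaces. Richness is a mild requirement, which is why so many semantics
agree on finite knowledge bases. Its infinite versions are demanding enough to
tell the four standard semantics apart.

Two questions remain. We have only bounded $t(\cS^\epsilon)$, and do not know
whether it equals a familiar cardinal invariant. Nor do we know whether
Theorem~\ref{thm:orders} has an analogue for knowledge bases of size
$\aleph_1$.

\appendix
\section{Detailed Proofs}

\subsection{Proofs for Section~\ref{sec:rich}}\label{app:rich}

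\restate{Lemma~\ref{lem:line}}{If $\Delta\nder\phi\to\psi$ and $\cB$ contains
all the formulas involved, then some line on $\cB$, with least element
$\rho(\phi)$, is a countermodel to $(\Delta,\phi\to\psi)$.}

\begin{proof}
We first find a relation $\preceq$ on $\cB$, with strict part $\prec$ and
symmetric part $\approx$, such that for all $a,b\in\cB$:
\begin{itemize}
\item[(i)] $\preceq$ is a total preorder;
\item[(ii)] $a\preceq b$ if $a$ implies $b$; and either $a\lor b\preceq a$ or
$a\lor b\preceq b$;
\item[(iii)] if $a$ and $b$ are mutually exclusive and $a\approx b$, then
$a\approx\false$;
\item[(iv)] for each $\alpha\to\beta$ in $\Delta$, either
$\alpha\approx\false$ or $\alpha\land\neg\beta\prec\alpha\land\beta$;
\item[(v)] $\phi\land\psi\prec\phi\land\neg\psi$.
\end{itemize}
Each instance of these conditions is a propositional constraint on finitely
many of the statements ``$a\preceq b$''. A finite set of instances involves
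only a finite $\Delta'\subseteq\Delta$. By Lemma~\ref{lem:finite},
$(\Delta',\phi\to\psi)$ has a finite linear countermodel. Compare formulas by
their greatest worlds in this countermodel, putting those true nowhere at the
bottom. This satisfies the given instances. By propositional compactness, some
relation satisfies them all.

By (ii) and (v), $\false\prec\phi$. For $a\succeq\phi$, define
\[
U_a=\{b\in\cB : a\land\neg b\prec a\}.
\]
Fix $b\in\cB$. By (ii), at least one of $a\land b$ and $a\land\neg b$ is
$\approx a$. By (iii), not both are, since $a\succ\false$. So $U_a$ contains
exactly one of $b$ and $\neg b$. By (ii), $U_a$ is closed under weakening and
conjunction. Hence it is an ultrafilter of $\cB$. Moreover,
\begin{equation}\label{eq:ultra}
a\in U_a,\qquad\text{and}\qquad b\in U_a\ \text{ implies }\
b\succeq a\land b\approx a .
\end{equation}

Suppose that $a\approx a'$, and let $c=a\lor a'$. Then $c\approx a$. If
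$b\in U_c$, then $a\land\neg b\preceq c\land\neg b\prec c\approx a$, so
$b\in U_a$. Both sets are ultrafilters, so $U_c=U_a$, and by symmetry
$U_c=U_{a'}$. If instead $a\prec a'$, then $a\in U_a\setminus U_{a'}$ by
(\ref{eq:ultra}). So the ultrafilters $U_a$ correspond one-to-one to the
$\approx$-classes at or above that of $\phi$.

Extend each of these ultrafilters to a truth assignment on $\cL$, and write
$v_a$ for the extension of $U_a$. Order the set $V$ of these assignments as
their classes are ordered. By (\ref{eq:ultra}), $\rho(b)=v_b$ if
$b\succeq\phi$, and $\rho(b)=-\infty$ otherwise. Thus $V$ is a line on $\cB$
with least element $\rho(\phi)$.

Let $\alpha\to\beta$ be in $\Delta$. If $\alpha\prec\phi$, the default holds
vacuously in $V$. Otherwise $\alpha\succ\false$, so (iv) gives
$\alpha\land\neg\beta\prec\alpha$. Then $\beta\in U_\alpha$, and $\rho(\alpha)$
satisfies $\beta$. Similarly (v) gives $\neg\psi\in U_\phi$, so $V$ does not
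satisfy $\phi\to\psi$.
\end{proof}

\restate{Theorem~\ref{thm:main}}{For infinite $\lambda$, a class $\cS$ of
plausibility structures is $\lambda$-complete if and only if it is
$\lambda$-rich. It is strongly complete if and only if it realizes every line
on $\cL$.}

\begin{proof}
We first check that a structure realizing a line $V$ on $\cB$ agrees with $V$
on every default $\alpha\to\beta$ with $\alpha,\beta\in\cB$. If
$\rho(\alpha)=-\infty$, both satisfy the default, by R1. Otherwise
$\Pl(\alpha)\ne\bot$, and one of $\rho(\alpha\land\beta)$ and
$\rho(\alpha\land\neg\beta)$ equals $\rho(\alpha)$ while the other is smaller.
By R2 the two plausibilities are strictly ordered in the same way. So the
structure satisfies the default exactly when $\rho(\alpha)$ satisfies $\beta$.

Suppose that $\cS$ is $\lambda$-rich, $|\Delta|<\lambda$, and $\Delta\nder d$.
The sublanguage $\cB$ generated by the formulas of $\Delta$ and $d$ has size
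less than $\lambda$. By Lemma~\ref{lem:line}, some line on $\cB$ is a
countermodel to $(\Delta,d)$. A member of $\cS$ that realizes it is a
countermodel too. So $\cS$ is $\lambda$-complete.

Conversely, suppose that $\cS$ is $\lambda$-complete, and let $V$ be a line on
$\cB$, where $|\cB|<\lambda$. Let $\Delta_V$ be the set of all defaults over
$\cB$ that $V$ satisfies. Then $|\Delta_V|\le|\cB|^2<\lambda$. By L2 and L3,
there is an $\eta\in\cB$ with $\rho(\eta)=\min V$. The line is a countermodel
to $(\Delta_V,\eta\to\false)$, and {\bf P} is sound for preferential
structures, so $\Delta_V\nder\eta\to\false$. Hence some $\PL\in\cS$ satisfies
$\Delta_V$ and has $\Pl(\eta)>\bot$. We show that $\PL$ realizes $V$.

If $\rho(\phi)=-\infty$, then $\phi\to\false$ is in $\Delta_V$, so
$\Pl(\phi)=\bot$. Otherwise $\rho(\phi)\ge\rho(\eta)$, so
$\phi\lor\eta\to\phi$ is in $\Delta_V$. By A1, $\Pl(\phi\lor\eta)>\bot$.
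Therefore $\Pl(\phi)>\Pl(\eta\land\neg\phi)\ge\bot$. This proves R1. For R2,
let $\phi$ and $\psi$ be mutually exclusive, with $\rho(\phi)>\rho(\psi)$.
Then $\phi\lor\psi\to\phi$ is in $\Delta_V$, and $\Pl(\phi\lor\psi)\ne\bot$ by
R1. Hence $\Pl(\phi)>\Pl(\psi)$.

A strongly complete class realizes every line on $\cL$, as we see by taking
$\lambda>|\cL|$. The converse follows from Lemma~\ref{lem:line} with
$\cB=\cL$ and the first paragraph of this proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:spaces}}\label{app:spaces}

We first build a knowledge base that forces a ladder. Some care is needed.
Defaults can force two events to be disjoint only up to a set of plausibility
$\bot$, and a union of such sets may be highly plausible. We therefore make
the rungs disjoint as a matter of logic, using the standard embedding of a
countable chain in a free Boolean algebra. For a linear order $I$, let $1+I$
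be $I$ with a new least element $0$.

\begin{lemma}\label{lem:test}
For each finite or countable linear order $I$ there is a pair $(\Delta_I,d_I)$
with $|\Delta_I|\le|I|$ and $\Delta_I\nder d_I$, such that the space of every
countermodel has a $(1+I)$-ladder. For infinite $I$ we assume here that the
events of the countermodel form a $\sigma$-algebra.
\end{lemma}

\begin{proof}
Let $X=\{0^+\}\cup\{i^-,i^+: i\in I\}$. Order $X$ so that $0^+$ is least,
$i^-<i^+$ for all $i\in I$, and $i^+<j^-$ whenever $i<j$. List $X$ without
repetitions as $x_0,x_1,\dots$, and take distinct primitive propositions
$p_0,p_1,\dots$. Define recursively
\[
\theta(x_n)=\Bigl(p_n\lor\bigvee_{m<n,\ x_m<x_n}\theta(x_m)\Bigr)\land
\bigwedge_{m<n,\ x_m>x_n}\theta(x_m).
\]
By induction along the list, $\theta(x)$ implies $\theta(y)$ whenever $x<y$.
Put
\[
\Delta_I=\{\theta(i^+)\to\neg\theta(i^-): i\in I\},\qquad
d_I=(\theta(0^+)\to\false).
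\]

Consider the linear structure with worlds $1+I$ in which $p_n$ is true at $j$
exactly when $x_n\ge j^+$. By induction on $n$, $\theta(x_n)$ is also true at
$j$ exactly when $x_n\ge j^+$. So the greatest $\theta(i^+)$-world is $i$,
where $\theta(i^-)$ is false, and $\theta(0^+)$ is true at $0$. This structure
is thus a countermodel, and $\Delta_I\nder d_I$.

Now take any countermodel. Put $A_0=\sem{\theta(0^+)}$ and
$A_i=\sem{\theta(i^+)\land\neg\theta(i^-)}$ for $i\in I$. If $j<i$, then
$A_j\subseteq\sem{\theta(i^-)}$, so these events are pairwise disjoint. Since
$d_I$ fails, $\Pl(A_0)>\bot$. By A1, $\Pl(\theta(i^+))>\bot$ for all $i\in I$.
The defaults in $\Delta_I$ now give
$\Pl(A_i)>\Pl(\theta(i^-))\ge\Pl(\bigcup_{j<i}A_j)$.
\end{proof}

\restate{Theorem~\ref{thm:ladder}}{(a) A class $\cK$ of spaces is complete for
at most $k$ defaults if and only if some member has a ladder with $k+1$ rungs.
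(b) If the events of its members form $\sigma$-algebras, then $\cK$ is
$\aleph_1$-complete if and only if some member has a $\Q$-ladder, if and only
if $\cK$ provides a countermodel to $(\Delta_\Q,d_\Q)$.}

\begin{proof}
By A1, every subfamily of a finite ladder is a ladder. The same holds for a
countable ladder in a $\sigma$-algebra.

In (a), completeness yields a ladder with $k+1$ rungs by Lemma~\ref{lem:test}
with $|I|=k$. In (b), completeness yields a countermodel to
$(\Delta_\Q,d_\Q)$. Any such countermodel has a $(1+\Q)$-ladder, and hence a
$\Q$-ladder. It remains to show, in both parts, that the ladder yields
completeness.

Suppose that $\Delta\nder\phi\to\psi$, where $|\Delta|\le k$ in (a) and
$\Delta$ is countable in (b). Take a line $V$ as in Lemma~\ref{lem:line}. Let
$J\subseteq V$ consist of $\rho(\phi)$ and of all $\rho(\alpha)\ne-\infty$
such that $\alpha$ is the antecedent of a default in $\Delta$. If $\Delta$ is
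infinite, include $\rho(\true)$ as well. Then $J$ has a greatest element, and
its least element is $\rho(\phi)$. In (a), $|J|\le k+1$. In (b), $J$ is
countable, so it embeds in $\Q$. In either case the given space has a
$J$-ladder $(A_v)_{v\in J}$. Add to the top rung all the worlds that lie in no
rung. By A1 we still have a ladder.

Define $\pi(w)=v$ for $w\in A_v$. Every formula then defines a union of rungs,
which is an event. Let $\alpha\to\beta$ be in $\Delta$. If
$\rho(\alpha)=-\infty$, then $\sem{\alpha}=\emptyset$ and the default holds.
Otherwise $v=\rho(\alpha)$ is the greatest element of $J$ that satisfies
$\alpha$, and it satisfies $\beta$. Hence
\[
\Pl(\alpha\land\beta)\ge\Pl(A_v)>\Pl\Bigl(\,\bigcup_{u<v}A_u\Bigr)
\ge\Pl(\alpha\land\neg\beta),
\]
and again the default holds. Finally, $\sem{\phi}$ is the lowest rung, so
$\Pl(\phi)>\bot$, while $\sem{\phi\land\psi}=\emptyset$. So $\phi\to\psi$
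fails.
\end{proof}

\subsection{Proofs for Section~\ref{sec:orders}}\label{app:orders}

Write $D=\Q\cap(0,1)$; this order is isomorphic to $\Q$. A \emph{spaced
family} in a nonempty open interval of reals consists of points $s_q<t_q$ of
that interval, for $q\in D$, such that $t_r<s_q$ whenever $r<q$. One always
exists, because the countable lexicographic order $D\times\{0,1\}$ embeds in
the interval.

A \emph{grading} of a nonempty partial order $X$ is a map $h:X\to[0,1)$ such
that
\begin{itemize}
\item[\bf G1.] $x\le y$ implies $h(x)\le h(y)$;
\item[\bf G2.] if $h(x)\le a<b\le1$, then there is a $y>x$ with $a<h(y)<b$.
\end{itemize}

\begin{lemma}\label{lem:grading}
A preference ordering has a $\Q$-ladder if and only if it contains an order
that has a grading.
\end{lemma}

\begin{proof}
Let $(A_q)_{q\in D}$ be a ladder. Let $A_q^*$ be the set of elements of $A_q$
that are below no element of $\bigcup_{r<q}A_r$. Put $X=\bigcup_qA_q^*$, and
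let $h$ have the value $q$ on $A^*_q$. Then G1 holds by the definition of
$A_q^*$. By (\ref{eq:dom}), the rungs are nonempty, and if $r<q$ then every
element of $A_r$ is below an element of $A_q^*$. So $X$ is nonempty and G2
holds.

Conversely, let $h$ grade an induced suborder $X$, and fix $x_0\in X$. Take a
spaced family in $(h(x_0),1)$, and put $A_q=\{x\in X: s_q<h(x)<t_q\}$. These
sets are pairwise disjoint, and nonempty by G2. By G2, every element of
$\bigcup_{r<q}A_r$ is below an element of $A_q$. By G1, no element of $A_q$ is
below an element of $\bigcup_{r<q}A_r$. So they form a ladder, by
(\ref{eq:dom}).
\end{proof}

\begin{lemma}\label{lem:trichotomy}
Every order that has a grading contains $\Q$, $T$, or $\Omega$.
\end{lemma}

\begin{proof}
Let $h$ grade $X$. A \emph{window} is a pair $(z,t)$ with $z\in X$ and
$h(z)<t\le1$. Its \emph{content} is
\[
X(z,t)=\{x\in X: x\ge z,\ h(x)<t\}.
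\]
A set is \emph{directed} if any two of its elements have a common upper bound
in it. The window $(z,t)$ \emph{splits} if $X(z,s)$ fails to be directed for
some $s$ with $h(z)<s\le t$.

\emph{Case 1: every window splits.} We attach a window $(z_\sigma,t_\sigma)$
to each binary string $\sigma$, starting with any window at the empty string.
Given $(z_\sigma,t_\sigma)$, choose $s\le t_\sigma$ and elements
$z_{\sigma0},z_{\sigma1}$ of $X(z_\sigma,s)$ with no common upper bound in
$X(z_\sigma,s)$. Put $t_{\sigma0}=t_{\sigma1}=s$.

Neither new element equals $z_\sigma$, since the other would then be a common
upper bound. So both are strictly above $z_\sigma$. The contents of both new
windows are included in $X(z_\sigma,s)\subseteq X(z_\sigma,t_\sigma)$. No
element of one new content is comparable with an element of the other, since
the larger of the two would be a common upper bound of $z_{\sigma0}$ and
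$z_{\sigma1}$ in $X(z_\sigma,s)$. Now $z_\tau$ lies in the content of the
window of every prefix of $\tau$. So incomparable strings receive incomparable
elements, and $\sigma\mapsto z_\sigma$ is an isomorphism of $T$ onto an
induced suborder.

\emph{Case 2: some window $(z,t)$ does not split.} Write $Y_s=X(z,s)$. This
set is directed whenever $h(z)<s\le t$. Call an interval $(a,b)$, where
$h(z)<a<b<t$, \emph{capped} if there is a $c\in(a,b)$ such that $Y_c$ has an
upper bound in $Y_b$.

\emph{Case 2a: every such interval is capped.} Take a spaced family in
$(h(z),t)$. For each $q\in D$, choose $c_q\in(s_q,t_q)$ and an upper bound
$y_q\in Y_{t_q}$ of $Y_{c_q}$. By G2, $Y_{c_q}$ has an element whose grade
exceeds $s_q$. So $h(y_q)>s_q$, by G1. If $r<q$, then $h(y_r)<t_r<s_q$. Hence
$y_r\in Y_{c_q}$ and $y_r\ne y_q$, which gives $y_r<y_q$. Thus $X$ contains
$\Q$.

\emph{Case 2b: some such interval $(a,b)$ is not capped.} Take a spaced family
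in $(a,b)$, and write $a_n=s_{q_n}$ and $b_n=t_{q_n}$. We choose elements
$y_n\ge z$ with $a_n<h(y_n)<b_n$ recursively.

Suppose that $y_m$ has been chosen for all $m<n$. Since $y_m\in Y_b$ and
$a<b_n<b$, it is not an upper bound of $Y_{b_n}$. Pick $u_m\in Y_{b_n}$ with
$u_m\not\le y_m$. The element $z$, the elements $u_m$, and those $y_m$ with
$q_m<q_n$ form a finite subset of the directed set $Y_{b_n}$. Let
$u\in Y_{b_n}$ be an upper bound of this subset. By G2, choose $y_n>u$ with
$\max(a_n,h(u))<h(y_n)<b_n$.

Let $m<n$. Then $y_n\not\le y_m$, because $u_m\le y_n$. If $q_m<q_n$, then
$y_m<y_n$ by construction. If $q_m>q_n$, then $h(y_m)>h(y_n)$, so
$y_m\not\le y_n$ by G1. Thus $n\mapsto y_n$ is an isomorphism of $\Omega$ onto
an induced suborder.
\end{proof}

\restate{Theorem~\ref{thm:orders}}{A class of preference orderings is
$\aleph_1$-complete if and only if one of its members contains $\Q$, $T$, or
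$\Omega$. None of these three orders contains either of the others.}

\begin{proof}
Necessity follows from Theorem~\ref{thm:ladder}(b) and
Lemmas~\ref{lem:grading} and~\ref{lem:trichotomy}. For sufficiency, it is
enough to show that each of the three orders contains a graded order. The
identity map grades $D$. The map $n\mapsto q_n$ grades $\Omega$, since every
nonempty open subinterval of $(0,1)$ contains $q_n$ for arbitrarily large $n$.
Finally, $T$ contains the tree of all finite sequences of natural numbers, by
the map $(n_1,\dots,n_k)\mapsto 0^{n_1}1\cdots0^{n_k}1$. To grade that tree,
give the root the value $0$, and let the values of the children of a node $x$
enumerate the rationals in $(h(x),1)$.

We turn to the last claim. The order $\Q$ is linear, so it contains neither
$T$ nor $\Omega$. In $T$ and $\Omega$ each element has finitely many
predecessors, so neither contains $\Q$. In $\Omega$ there are two incomparable
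elements with a common upper bound, so $T$ does not contain $\Omega$.

Suppose that $\Omega$ contains $T$. Then it has two infinite chains $C$ and
$C'$ such that every element of $C$ is incomparable with every element of
$C'$. Choose natural numbers $l<m<n$ with $l,n\in C$ and $m\in C'$.
Incomparability gives $q_l>q_m>q_n$. But $l$ and $n$ are comparable, so
$q_l<q_n$, a contradiction.
\end{proof}

\subsection{Proofs for Section~\ref{sec:standard}}\label{app:standard}

We obtain PPDs from sequences of finite linear structures. The use of
geometrically spaced weights for this purpose goes back to Adams
\cite{Adams}. Below, ``almost all'' means ``all but finitely many''.

\begin{lemma}\label{lem:ppd}
Let $M_1,M_2,\dots$ be nonempty finite linear structures. If each default in
$\Delta$ holds in almost all $M_n$, and $d$ fails in infinitely many, then
$(\Delta,d)$ has a countermodel in $\cS^\epsilon$.
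\end{lemma}

\begin{proof}
Take the disjoint union of the $M_n$, keeping their truth assignments. Let
$\Pr_n$ be concentrated on $M_n$, and give the $k$th world from the bottom a
weight proportional to $(n+1)^k$. Each world of $M_n$ then weighs at least $n$
times as much as all the worlds below it together. So if $\alpha$ is true
somewhere in $M_n$, the greatest $\alpha$-world has probability at least
$n/(n+1)$ given $\alpha$. It follows that $\Pr_n(\beta\mid\alpha)\ge n/(n+1)$
if $M_n$ satisfies $\alpha\to\beta$, and $\Pr_n(\beta\mid\alpha)\le1/(n+1)$ if
it does not. Hence the PPD satisfies exactly the defaults that hold in almost
all $M_n$.
\end{proof}

In the next two proofs we \emph{pad} a finite linear structure by adding
copies of its greatest world at the top. This does not change the defaults
that it satisfies.

\begin{lemma}\label{lem:aleph1}
If $|\Delta|\le\aleph_1$ and $\Delta\nder\phi\to\psi$, then
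$(\Delta,\phi\to\psi)$ has a countermodel in $\cS^\epsilon$.
\end{lemma}

\begin{proof}
Let $N_n$ be the Boolean algebra of subsets of $\{1,\dots,n\}$, expanded by
the relation $R(X,Y)$ that holds if $X=\emptyset$ or $\max X\in Y$. Let $N$ be
the reduced product of the first-order structures $N_n$ modulo the cofinite
filter. Its elements are sequences, identified when they agree at almost all
$n$. An atomic formula holds in $N$ if it holds in almost all coordinates.

J\'onsson and Olin \cite{JO} proved that every reduced product of a sequence
of structures for a countable language, modulo the cofinite filter, is
$\aleph_1$-saturated. We use a standard consequence of $\aleph_1$-saturation
\cite[Section~5.1]{CK}: a set of formulas in at most $\aleph_1$ variables is
satisfiable in $N$ if each of its finite subsets is. (Satisfy the set in an
elementary extension, and transfer the values to $N$ one at a time along
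$\omega_1$. Each step realizes a type over countably many parameters.)

Treat the primitive propositions occurring in $\Delta$, $\phi$, and $\psi$ as
variables, so that propositional formulas become Boolean terms. Let
\[
\Gamma=\{R(\alpha,\beta): (\alpha\to\beta)\in\Delta\}\cup
\{\neg R(\phi,\psi)\}.
\]
An assignment of these variables in $N_n$ describes a linear structure with
worlds $1,\dots,n$, where we take all other propositions to be false. Under
this correspondence, $R(\alpha,\beta)$ says that the structure satisfies
$\alpha\to\beta$.

Let $\Delta'\subseteq\Delta$ be finite. By Lemma~\ref{lem:finite} and padding,
$(\Delta',\phi\to\psi)$ has a linear countermodel with $n$ worlds for almost
all $n$. So every finite subset of $\Gamma$ is satisfiable in $N$, and
therefore $\Gamma$ is. Choose a representing sequence for the value of each
variable. The $n$th coordinates describe a linear structure $M_n$ with $n$
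worlds. Each default in $\Delta$ holds in almost all $M_n$, and $\phi\to\psi$
fails in infinitely many. Now apply Lemma~\ref{lem:ppd}. Since $M_n$ always
has $n$ worlds, only $\pi$ depends on $\Delta$, $\phi$, and $\psi$; the PPD
does not.
\end{proof}

\begin{lemma}\label{lem:p}
If $|\Delta|<\pp$ and $\Delta\nder d$, then $(\Delta,d)$ has a countermodel in
$\cS^\epsilon$.
\end{lemma}

\begin{proof}
The set $\Phi_0$ of propositions occurring in $\Delta$ and $d$ has size at
most $\cc$. By the Hewitt--Marczewski--Pondiczery theorem
\cite[Theorem~2.3.15]{Engelking}, a product of at most $\cc$ two-point spaces
is separable. So there is a countable set $E$ of truth assignments such that
every assignment to finitely many members of $\Phi_0$ extends to a member of
$E$.

Let $C$ be the set of linear structures that have worlds $1,\dots,n$ for some
$n$, take their truth assignments from $E$, and do not satisfy $d$. This set
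is countable. For $\delta\in\Delta$, let $C_\delta$ consist of the members of
$C$ that satisfy $\delta$.

For finite $\Delta'\subseteq\Delta$, Lemma~\ref{lem:finite} gives a finite
linear countermodel to $(\Delta',d)$. Only finitely many propositions matter
to it, so its truth assignments can be taken from $E$. Padding then yields
infinitely many members of $C$ that satisfy $\Delta'$. Thus $C$ is infinite
and the family $\{C_\delta:\delta\in\Delta\}$ is centered. Since
$|\Delta|<\pp$, the family has a pseudo-intersection in $C$. List it without
repetitions as $M_1,M_2,\dots$, and apply Lemma~\ref{lem:ppd}.
\end{proof}

\restate{Theorem~\ref{thm:thresholds}}{If $|\Phi|\ge\cc^+$, then
$t(\cS^\kappa)=\aleph_0$, $t(\cS^{\Poss})=\aleph_1$, and
$\max(\aleph_2,\pp)\le t(\cS^\epsilon)\le\cc^+$.}

\begin{proof}
We start with the lower bounds. The ranking $\kappa(\{i\})=i$ on $\mathbb{N}$
has ladders of every finite length, so $t(\cS^\kappa)\ge\aleph_0$ by
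Theorem~\ref{thm:ladder}(a). Next, consider the possibility measure on $(0,1]$
with $\Poss(\{w\})=w$, and take a spaced family in $(0,1)$. The intervals
$A_q=(s_q,t_q)$ form a $\Q$-ladder, because
$\Poss(A_q)=t_q>s_q\ge\Poss(\bigcup_{r<q}A_r)$. So
$t(\cS^{\Poss})\ge\aleph_1$ by Theorem~\ref{thm:ladder}(b). The lower bound on
$t(\cS^\epsilon)$ follows from Lemmas~\ref{lem:aleph1} and~\ref{lem:p}.

For the upper bounds, let $\mu\le\cc^+$ be an infinite cardinal. Take distinct
propositions $p_i$ for the ordinals $i<\mu$, and put
\[
\Delta^\mu=\{p_i\lor p_j\to\neg p_i : i<j<\mu\},\qquad d=(p_0\to\false).
\]
Then $|\Delta^\mu|=\mu$. The linear structure on $\mu$ in which $p_i$ is true
only at world $i$ is a countermodel, so $\Delta^\mu\nder d$.

Consider any countermodel. It has $\Pl(p_0)>\bot$. If $i<j$ and
$\Pl(p_i)>\bot$, then the default for $i$ and $j$ gives
$\Pl(p_j)\ge\Pl(p_j\land\neg p_i)>\Pl(p_i)$. Taking $i=0$ first, we see that
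every $\Pl(p_j)$ exceeds $\bot$. It follows that the sequence $\Pl(p_i)$,
$i<\mu$, is strictly increasing.

If $\mu=\aleph_0$, this is impossible for a $\kappa$-ranking, as there is no
infinite decreasing sequence of natural numbers. If $\mu=\aleph_1$, it is
impossible for a possibility measure, as there is no strictly increasing
$\omega_1$-sequence of reals.

Finally, let $\mu=\cc^+$, and suppose that the countermodel comes from a PPD.
There are only $\cc$ sequences of reals, so there are $i<j$ such that
$\Pr_n(p_i)=\Pr_n(p_j)$ for all $n$. Since $\Pl(p_i)>\bot$, the default
$p_i\to\false$ fails, so $\Pr_n(p_i)>0$ for infinitely many $n$. For these $n$
we have $\Pr_n(p_i\mid p_i\lor p_j)\ge1/2$. This contradicts the default
$p_i\lor p_j\to\neg p_i$. So in each of the three cases, $\Delta^\mu$ entails
$d$ in the class concerned.
\end{proof}

\end{document}
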